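# Exact Worst-Case Limits of Reweighted Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting is a standard remedy for subpopulation shift. Reweighted mixup (RMix), due to Han et al., applies the weights to mixed samples so that they keep their effect in flexible models. However, mixing also biases the classifier. In this work, we determine how much of this bias the best weights can remove in the worst case. We consider noiseless binary problems with finitely many groups, each with a boundedly supported density. Vanilla Beta$(\alpha,\alpha)$ mixing is applied with probability $\sigma$, and the population cross-entropy is minimized over all functions. Let $r=\sigma/(1-\sigma)$. For every $\alpha>0$, the worst-group error under the best weights has supremum exactly $\min\{1,r\}$ with one weight per group, and exactly $\max\{0,1-1/r\}$ with one weight per sample. The supremum is over all such problems, in all dimensions. Both lower bounds extend to near-minimizers. For large samples, the second also holds for empirical minimization over large Lipschitz classes with arbitrary data-dependent weights. The obstacle is the unweighted mixing partner: for every $\sigma<1$, resampling makes the error arbitrarily small on every problem. Finally, on the real line with $\sigma=1$, weights achieve this on every problem if and only if $\alpha\le1$.

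## 1 Introduction

Subpopulation shift occurs when training and test data contain the same groups in different proportions. A model that is accurate on average may then fail on a group that was rare in training. Robustness is therefore measured by the error on the worst group.

Importance weighting is the classical remedy [3], but its effect fades in models that can fit every training sample [4], [5]. Han et al. [1], [2] address this by combining the weights with mixup [9]. With probability $\sigma$, their algorithm RMix trains on $\tilde x=\lambda x_i+(1-\lambda)x_j$ and gives the two labels the weights $w_i\lambda$ and $w_j(1-\lambda)$. Otherwise it takes an ordinary weighted step. They offer one weighting rule based on group sizes and another based on uncertainty, and the framework accepts any other rule.

However, it is not known how far better rules could take RMix. The generalization bound in [1] compares empirical and population losses of generalized linear models. It does not say whether the RMix objective has a good minimizer. Mixed points may land on another class, which is called manifold intrusion [15]. Known failure examples [15]–[17] use uniform weights, so one may hope to repair any intrusion by upweighting the region that suffers from it. The difficulty is that an upweighted region also intrudes more strongly on other regions.

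We resolve this tradeoff exactly for noiseless binary problems with boundedly supported densities, vanilla mixing, and the unrestricted population minimizer. Table 1 gives the results.

**Table 1.** Supremum of the worst-group error over all problems, for any $\alpha>0$ and $0<\sigma<1$, with $r=\sigma/(1-\sigma)$. The last three rows use the best weights for each problem.

| Weights | Error |
|---|---|
| Any function of the group size | $1$ |
| One weight per group | $\min\{1,r\}$ |
| One weight per sample | $\max\{0,1-1/r\}$ |
| One weight per sample, also applied to the partner | $0$ |

Our contributions are as follows.

1. We prove the two middle rows, with matching upper and lower bounds. Sample weights can make the error arbitrarily small on every problem exactly when $\sigma\le1/2$. At $\sigma=1/2$, group weights guarantee nothing.
2. We construct hard problems that defeat all weights at once, for every $\alpha>0$, although their classes are at positive distance. These problems have many groups. The lower bound for sample weights also covers large finite samples, Lipschitz models and data-dependent weights such as the uncertainty weights of [1].
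3. We separate resampling from reweighting. Without mixing they define the same objective. With mixing, their worst-case errors are $0$ and nearly $1$ when $\sigma<1$ is close to $1$.
4. We show that for $\alpha>1$, four intervals on a line already force worst-group accuracy $O_\alpha(1/r)$. For $\alpha\le1$, no obstruction exists in dimension $d<2\alpha+2$.

## 2 Related Work

### 2.1 Importance weighting for subpopulation shift

Negative results for reweighting in overparameterized models [4], [5] show that the weights have too little effect. Changing the loss restores the effect [6], and the resulting group errors are known up to constants in the exponent for Gaussian mixtures [7]. Chen and Feng [8] compute exactly how excess risk under a weighted mixture of distributions converts to target risk, without interpolating samples. Our obstruction is different: the weights strongly affect the classifier, but every choice harms some group.

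### 2.2 Mixup-based methods

Mixup can be rewritten as training on a perturbed input with its original label [11], [12], and the appendix of [1] does this with weights. We use this identity without a Taylor approximation. Teney et al. [13] attribute part of the benefit of selective mixup to implicit resampling. An et al. [14] compare resampling and reweighting through stochastic gradient dynamics, whereas our separation concerns the objectives themselves.

### 2.3 Manifold intrusion

Guo et al. [15] identified intrusion. Later work relabels mixed points [17], restricts mixing to nearby pairs [18], or studies the induced label noise [19]. The closest work is by Chidambaram et al. [16]. They derive the optimal classifier for unweighted mixup, and prove that its continuous approximations can fail on three collinear points when $\alpha$ is large. Proposition 4.1 adapts their formula to weights. To our knowledge, no earlier result gives a failure for all weights or the exact worst-case error.

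Our lower bound uses a function whose sign is reversed by mixing. This type of certificate comes from the theory of P-matrices [20]. The main new step is to show that Beta mixing admits a reversal with almost no loss of magnitude.

## 3 Preliminary

A *problem* consists of finitely many group distributions $P_1,\dots,P_G$ on $\mathbb R^d$, positive proportions $k_g$, and a measurable labeling $h:\mathbb R^d\to\{\pm1\}$. Each $P_g$ has a density $p_g$ with bounded support. The training distribution $P=\sum_gk_gP_g$ has density $p$, and we write $\Omega=\{p>0\}$. We identify absolutely continuous measures with their densities.

The worst-group error of a score function $f$ is
$$\mathrm{Err}(f)=\max_g P_g\{hf\le0\}.$$
Ties count as errors. All our lower bounds remain valid if ties count as correct.

Let $\ell(t)=\log(1+e^{-t})$, $\alpha>0$ and $\sigma\in(0,1]$. Put $r=\sigma/(1-\sigma)$, with $1/r=0$ when $\sigma=1$. A *weight* is a measurable $w\ge0$ with $\mathbb E_Pw=1$. With vanilla mixup, Algorithm 1 of [1] has the objective
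$$
\begin{aligned}
\mathcal L_w(f)={}&(1-\sigma)\,\mathbb E\big[w(x)\ell(h(x)f(x))\big]\\
&+\sigma\,\mathbb E\big[w(x)\lambda\,\ell(h(x)f(\tilde x))+w(x')(1-\lambda)\,\ell(h(x')f(\tilde x))\big],
\end{aligned}\tag{1}
$$
where $x,x'\sim P$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ are independent and $\tilde x=\lambda x+(1-\lambda)x'$. The empirical objective replaces $P$ by the empirical distribution $\hat P_N$ of an i.i.d. sample.

**Two settings.** Write $Q=wP$ and $q=wp$. With *group weights*, $q$ is a convex combination of $p_1,\dots,p_G$. With *sample weights*, $q$ is any density on $\Omega$. The first setting contains the group-aware rule of [1], and the second allows pointwise rules such as its group-oblivious one. In both, we let the weights depend on the entire problem.

## 4 Method

We first express RMix as a vote that is linear in the weights. We then construct the weights that attain Table 1.

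### 4.1 Reweighted mixup as a vote

Let $\Lambda\sim\mathrm{Beta}(\alpha+1,\alpha)$. For a distribution $\nu$, let $K_\nu(x,\cdot)$ be the law of $\Lambda x+(1-\Lambda)x'$ with $x'\sim\nu$. We call $x$ the *anchor* and $x'$ the *partner*. Define
$$K_\nu\varphi(x)=\int\varphi(z)K_\nu(x,dz),\qquad T_\nu\mu=\int K_\nu(x,\cdot)\,\mu(dx).$$
The operator $T_\nu$ is positive and preserves mass. If $\nu$ has a density, so does $K_\nu(x,\cdot)$.

**Proposition 4.1.** *Let $Q_\pm$ be the restrictions of $Q$ to $\{h=\pm1\}$, and let $m_\pm=(1-\sigma)Q_\pm+\sigma T_PQ_\pm$. For any $P$, including an empirical distribution,*
$$\mathcal L_w(f)=\int\ell(f)\,dm_++\int\ell(-f)\,dm_-.\tag{2}$$
*If $P$ has a density, the minimizer is $\log(m_+/m_-)\in[-\infty,\infty]$ wherever $m_++m_->0$. It has the sign of the vote*
$$s_Q=(1-\sigma)\,hQ+\sigma\,T_P(hQ),\tag{3}$$
*and every $f$ satisfies*
$$\int_{\{fs_Q\le0\}}|s_Q|\le\sqrt{2\big(\mathcal L_w(f)-\inf\mathcal L_w\big)}.\tag{4}$$

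*Proof.* The two mixed terms in (1) have equal expectations by symmetry. Multiplying the Beta$(\alpha,\alpha)$ density by $2\lambda$ gives the density of $\Lambda$. This proves (2), and pointwise minimization gives the minimizer.

Inequality (4) is the usual calibration bound [21]. Put $m=m_++m_-$, so that $\int m=1$. Where $fs_Q\le0$, the predicted probability differs from $m_+/m$ by at least $|s_Q|/(2m)$. By Pinsker's inequality, the excess loss is at least $\frac12\int_{\{fs_Q\le0\}}s_Q^2/m$. Cauchy–Schwarz completes the proof. ∎

We study
$$\mathcal E_{\rm group}=\sup_{\rm problems}\ \inf_{\rm group\ weights}\mathrm{Err}(s_q),\qquad \mathcal E_{\rm sample}=\sup_{\rm problems}\ \inf_{\rm sample\ weights}\mathrm{Err}(s_q).$$
The map $q\mapsto s_q$ is continuous in $L^1$, so $\mathrm{Err}(s_q)$ is upper semicontinuous in $q$. The infima are therefore unchanged if the weights must be bounded and bounded away from zero.

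### 4.2 Rethinking the role of the weights

**(1) Weights can remove all intrusion across a linear boundary.** Suppose $h=\operatorname{sign}A$ for a nonzero affine function $A$, and take $w\propto|A|$. The signed label of each mixed pair is proportional to
$$\lambda A(x)+(1-\lambda)A(x')=A(\tilde x).$$
Thus the vote never has the wrong sign, for any $\alpha$ and $\sigma$. These weights are smallest near the boundary.

**(2) Group sizes give no guarantee.** Split $[-2,-1]\cup[1,2]$ evenly into $G-1$ uniform positive groups. Add a negative group uniform on $[-\frac12,\frac12]$, and give all groups the same proportion. Any function of group size, including the rule $\exp(C/\sqrt{k_gN})$ of [1], yields $w\equiv1$. On the middle interval, $m_+\ge c_\alpha\sigma$ for a constant $c_\alpha>0$ independent of $G$, whereas $\int m_-=1/G$. By Markov's inequality, the negative group has accuracy at most $1/(c_\alpha\sigma G)$. This proves the first row of Table 1.

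### 4.3 Obtaining importance weights

Both constructions use the inequality
$$hs_q\ge(1-\sigma)q-\sigma T_pq.\tag{5}$$

#### 4.3.1 Group weights

**Proposition 4.2.** *For $\sigma<1$, every problem and every $\epsilon\in(0,1)$, some group weights give $\mathrm{Err}(s_q)\le r/(1-\epsilon)$.*

*Proof.* For $v$ in the probability simplex of $\mathbb R^G$, put $W_g=(1-\epsilon)v_g+\epsilon/G$ and $q=\sum_gW_gp_g$. Define
$$\psi_g(v)=\int p_g\min\{1,\ rT_pq/q\}.$$
By (5), $\psi_g(v)$ bounds the error on group $g$. It is continuous by dominated convergence, and $\sum_gW_g\psi_g(v)\le r\int T_pq=r$.

By Kakutani's theorem, the correspondence $v\mapsto\arg\max_{v'}\sum_gv'_g\psi_g(v)$ has a fixed point. At that point, $(1-\epsilon)\max_g\psi_g\le\sum_gW_g\psi_g\le r$. ∎

#### 4.3.2 Sample weights

For $r<1$, we give each point enough weight to outvote all mixed mass arriving there. For $r\ge1$, we defend only a finely distributed fraction of the space.

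**Proposition 4.3.** *For every problem and $\sigma<1/2$, some sample weights give zero error. For $1/2\le\sigma<1$, the infimum of the error over sample weights is at most $1-1/r$.*

*Proof.* Choose $a\in(0,1]$ with $ar<1$. The series
$$q_*=\sum_{t\ge0}(ar\,\mathbf 1_\Omega T_p)^tp$$
converges in $L^1$, and $q_*=p+arT_pq_*$ on $\Omega$. Let $R_n$ be the set where the fractional part of $n(x_1+\dots+x_d)$ is less than $a$, and put $q_n=q_*\mathbf 1_{R_n}/a$. Normalizing $q_n$ does not affect the sign of its vote. On $R_n\cap\Omega$, (5) gives
$$hs_{q_n}\ge(1-\sigma)p/a+\sigma T_p(q_*-q_n).\tag{6}$$

If $r<1$, take $a=1$. Then $q_n=q_*$ and the error is zero.

In general, $\mathbf 1_{R_n}\to a$ weak-* in $L^\infty$ by the Riemann–Lebesgue lemma. For almost every $z$, the function $x\mapsto q_*(x)K_p(x,z)$ is integrable, so $T_pq_n(z)\to T_pq_*(z)$. Hence the right side of (6) is positive on a set whose $P_g$-probability tends to one. Since $P_g(R_n)\to a$, we get $\limsup_n\mathrm{Err}(s_{q_n})\le1-a$. Let $a\uparrow1/r$. ∎

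**Remark.** For $\sigma<1/2$, these weights use neither class labels nor group labels. That case and Proposition 4.2 use only positivity and mass preservation of $T_p$, so they also hold for CutMix [10].

### 4.4 Reweighting the partner

In (3), the weights change the anchor distribution while the partner distribution stays at $P$. Suppose instead that the ordinary mixup loss of a pair is multiplied by $w(x)w(x')$. This is equivalent to resampling both points from $Q$, and the vote becomes
$$s_q^{\rm res}=(1-\sigma)hq+\sigma T_q(hq).$$

**Proposition 4.4.** *For every problem, $\alpha>0$ and $\sigma<1$, we have $\inf_q\mathrm{Err}(s_q^{\rm res})=0$.*

The proof, in Appendix D, concentrates the partners near one point. Mixed mass then moves toward that point, and intrusions can be repaired from the outside inward.

## 5 Theory

We now show that Propositions 4.2 and 4.3 cannot be improved.

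**Basic settings.** Call $f$ a *$\Delta$-minimizer* if $\mathcal L_w(f)\le\inf\mathcal L_w+\Delta$, where the infimum is over all measurable functions. Let $\mathcal F_{B,L}$ be the class of $L$-Lipschitz functions from $\mathbb R^d$ to $[-B,B]$.

**Theorem 5.1.** *For vanilla mixing with any $\alpha>0$ and $\sigma\in(0,1]$,*
$$\mathcal E_{\rm group}=\min\{1,r\},\qquad\mathcal E_{\rm sample}=\max\{0,1-1/r\}.$$
*Moreover, for every $\varepsilon\in(0,1)$ there are $\Delta,L_0>0$ and two problems in dimension $O_\alpha(\varepsilon^{-2}\log(2/\varepsilon))$ with the following properties. Their groups are disjoint, each group has a single label, and the two classes are at positive distance.*

*(a) On the first problem, for all group weights, every $\Delta$-minimizer has error at least $\min\{1,r\}-\varepsilon$.*

*(b) On the second problem, for all sample weights, every $\Delta$-minimizer has error at least $1-1/r-\varepsilon$.*

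*(c) On the second problem, fix $B\ge1$ and $L\ge L_0B$. Almost surely, for all sufficiently large $N$ and simultaneously for all weights on the $N$ samples, every minimizer of the empirical RMix objective over $\mathcal F_{B,L}$ has error at least $1-1/r-\varepsilon$.*

These problems are easy without mixing. When $L/B$ is large, every unweighted empirical risk minimizer over $\mathcal F_{B,L}$ equals $Bh$ on the sample. Its error is zero once the sample is $B/(2L)$-dense in the support. In contrast, at $\sigma=1$ part (c) forces error at least $1-\varepsilon$, however the weights are computed from the data.

The proof has three steps: (1) we construct a function whose sign is reversed by mixing; (2) we divide its support into small groups and show that the vote cannot favor all of them; (3) we use near-optimality or empirical optimality to pass from the vote to the classifier. The first step is the following lemma.

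**Lemma 5.2 (Sign reversal).** *Let $\alpha>0$ and $\rho\in(0,1)$. In some dimension $d=O_\alpha\big((1-\rho)^{-2}\log\frac2{1-\rho}\big)$, there are finitely many disjoint compact pieces with union $D$, a labeling $h$, a function $\varphi$, a distribution $\nu$ and $\gamma>0$ such that:*

- *$h$ and $\varphi$ are constant on each piece, and $\varphi=0$ outside $D$;*
- *each piece is either a "common" cube on which $\varphi=0$, or a "rare" finite union of polytopes on which $h\varphi>0$;*
- *$\nu$ is a mixture of the uniform distributions on the common cubes;*
- *for every $x\in D$,*
$$h(x)\,K_\nu\varphi(x)\le-\rho|\varphi(x)|-\gamma.\tag{7}$$

In the construction, a point records how many partners have been mixed into it, and its label is the parity of this count. One further mixing step almost always flips the label. An additional piece resets the count, which closes the pieces into a finite cycle. Appendix A proves the lemma, and Appendices B and C carry out the other two steps.

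## 6 Low-Dimensional Examples

The problems in Theorem 5.1 have many groups and high dimension. For $\alpha>1$, a small example already has accuracy of the same order $1/r$. For $\alpha\le1$, no such example exists on the line or in the plane.

**Theorem 6.1.** *Consider vanilla mixing with sample weights.*

*(a) For $\alpha>1$, there are a constant $C_\alpha$ and a problem on $\mathbb R$ with four groups, each uniform on an interval, such that $\mathrm{Err}(s_q)\ge1-C_\alpha/r$ for all $\sigma\in(0,1]$ and all weights.*

*(b) For $\alpha\le1$ and $d<2\alpha+2$, every problem on $\mathbb R^d$ satisfies $\inf_q\mathrm{Err}(s_q)=0$ for all $\sigma\in(0,1]$.*

In (a), short intervals around $-3,-1,1,3$ carry alternating labels, and the inner two are rare. Mixing with an outer partner moves each inner interval onto the other more often than it leaves it in place. At $\sigma=1$, one entire group is misclassified under every weighting. The proofs are in Appendix E.

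## 7 Conclusion

We determined the worst-case error of optimally weighted RMix for vanilla mixing and unrestricted models on noiseless binary problems. Better weighting rules can remove the bias of mixing on every problem only when $\sigma\le1/2$. For $1/2<\sigma<1$, weighting the partner restores this guarantee.

These are worst-case results, and we do not claim that standard benchmarks contain such configurations. The positive results use population information, and the sample size in Theorem 5.1(c) is not quantified. The exact values for CutMix and for a fixed number of groups remain open.

## Appendix A: Proof of Lemma 5.2

**Parameters.** Put $\delta=(1-\rho)/5$ and
$$J(u)=\tfrac\delta8\Pr\big[\tfrac18<\Lambda(1-u)<\tfrac14\big].$$
Choose $\eta\in(0,1/200)$ so small that $\Pr[\eta<\Lambda<1-80\eta]\ge1-\delta/4$ and
$$0<b\le J(u)\le(1+\delta)b\quad\text{on }[0,4\eta],\qquad b:=\min_{[0,4\eta]}J.$$
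With $I=[\eta,1.2\eta]$, define
$$\kappa=\tfrac\delta8\min\{\Pr[\Lambda\in I],\ \Pr[1-\Lambda\in I]\}>0.$$
Let $n\ge1$ be the least integer with $\kappa\delta(1+2\delta)^{2n-2}\ge2/b$. Set $m=\lceil8n/\delta\rceil$ and $d=m+2$.

The density of $\Lambda$ is proportional to $t^\alpha(1-t)^{\alpha-1}$. We may therefore take $\eta\asymp_\alpha\delta^{\max\{1,1/\alpha\}}$, and then $b\gtrsim_\alpha\delta$ and $\kappa\gtrsim_\alpha\delta\eta^{\alpha+1}$. This gives $d=O_\alpha(\delta^{-2}\log(1/\delta))$.

**Pieces.** Write $x=(u,v,z_1,\dots,z_m)$, with basis vectors $e_u,e_v,e_1,\dots,e_m$. We first use an atomic partner distribution $\nu_0$. It gives mass $\delta/8$ to each of $e_u,e_v$ and spreads the rest evenly over $e_1,\dots,e_m$.

Let $\tau_k=2-2^{-k-1}$. For $0\le k\le2n+1$, let $S_k$ consist of the points of $[-2,2]^d$ such that:

- $u\ge\eta^{k+1}/3$ and $1/(\eta\tau_k)\le v/u\le\tau_k/\eta$;
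- exactly $k$ indices $j$ are *on*, meaning $z_j/u\ge18/\tau_k$;
- all other indices are *off*, meaning $|z_j/u|\le\tau_k$.

The reset piece is
$$S_*=\{\tfrac34\le u\le\tfrac78,\ |v|\le u,\ |z_j|\le u\text{ for all }j\}.$$
On every $S_k$ we have $0<u\le4\eta$ and $1/(2\eta)<v/u<2/\eta$. On-ratios exceed $9$, and off-ratios lie in $(-2,2)$. All these sets are therefore disjoint. They are compact finite unions of polytopes and contain no basis vector.

**Transitions.** Write $K=K_{\nu_0}$ and $\tilde x=\Lambda x+(1-\Lambda)x'$. Since $0<\Lambda<1$ almost surely, $\tilde x$ lies in $(-2,2)^d$ in all cases below.

*(T1) If $x\in S_k$ with $k\le2n$, then $K(x,\operatorname{int}S_{k+1})\ge1-\delta$, and $K(x,S_l)=0$ for $l\notin\{k,k+1\}$.*

The partner $e_j$ increases $z_j/u$ by $(1-\Lambda)/(\Lambda u)$ and leaves the other ratios unchanged. Suppose $j$ is off and $\eta<\Lambda<1-80\eta$. Then the new ratio exceeds $-2+20=18$, and $\tilde u>\eta u$. Since $\tau_{k+1}>\tau_k$, all inequalities defining $S_{k+1}$ hold strictly. This event has probability at least $(1-\delta/4)^2(1-2n/m)\ge1-\delta$.

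Now suppose $\tilde x\in S_l$. A partner $e_j$ can turn one index on and none off. The partner $e_v$ changes no ratio $z_j/u$. The partner $e_u$ divides $v/u$ and all $z_j/u$ by a common factor greater than one. The bounds on $v/u$ force this factor to be less than four. On-ratios thus remain above $9/4$ and cannot be off, while off-ratios cannot become on. Hence $l\in\{k,k+1\}$.

*(T2) If $x\in S_k$ or $x=e_j$, then $b\le K(x,\operatorname{int}S_*)\le K(x,S_*)\le(1+\delta)b$. Also, $K(e_j,S_l)=0$ for all $l$.*

Here $0\le u\le4\eta$, so only the partner $e_u$ can lead to $S_*$. It gives $\tilde u=1-\Lambda(1-u)$. If $\tilde u\ge3/4$, then $\Lambda<3/8$, so all other coordinates have absolute value below $3/4$. Both probabilities therefore equal $J(u)$. From $e_j$, every partner gives $\tilde u\tilde v=0$, which excludes all $S_l$.

*(T3) If $x\in S_*\cup\{e_u,e_v\}$, then $K(x,\operatorname{int}S_0)\ge\kappa$, and $K(x,S_l)=0$ for $l\ge1$.*

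Let $x\in S_*\cup\{e_u\}$. Partners other than $e_v$ preserve $|v|\le u$, which excludes all $S_l$. The partner $e_v$ preserves $|z_j/u|\le1$, which excludes $l\ge1$. If in addition $\Lambda\in I$, then $\tilde u\in[0.75\eta,1.2\eta]$ and $\tilde v\in[0.98,1]$. Since $\tau_0=3/2$, this gives $\tilde x\in\operatorname{int}S_0$.

For $x=e_v$, only the partner $e_u$ gives $\tilde u>0$. It leaves all $z_j$ equal to zero, and it leads to $\operatorname{int}S_0$ when $1-\Lambda\in I$.

**The function $\varphi$.** Set $c_{2n+1}=0$ and define backward
$$(1-3\delta)c_k=(1-\delta)c_{k+1}+\epsilon_k,\qquad
\epsilon_k=\begin{cases}1,&k\text{ even},\\-(1+\delta),&k\text{ odd}.\end{cases}$$
Let $\mu=(1-\delta)/(1-3\delta)\ge1+2\delta$. For odd $k\le2n-1$,
$$c_k=\mu^2c_{k+2}+\frac{\mu-1-\delta}{1-3\delta}\ge(1+2\delta)^2c_{k+2}+\delta.$$
Thus $c_0,\dots,c_{2n}$ are positive and $c_0\ge c_1\ge\delta(1+2\delta)^{2n-2}$. By the choice of $n$, $\kappa c_0\ge2/b$.

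The rare pieces are $S_0,\dots,S_{2n}$ and $S_*$. Put $\varphi=(-1)^kc_k$ on $S_k$, $\varphi=-1/b$ on $S_*$, and $\varphi=0$ elsewhere. Label the rare pieces by the sign of $\varphi$. Set $h(e_u)=h(e_v)=-1$ and $h(e_j)=1$.

For $y=\pm1$, let $\bar\varphi_y$ equal $|\varphi|$ on the rare pieces labeled $y$, equal $-|\varphi|$ on the interiors of those labeled $-y$, and vanish elsewhere. This function is bounded and upper semicontinuous, and $\bar\varphi_y\ge y\varphi$. By (T1)–(T3),
$$
K\bar\varphi_{h(x)}(x)\le
\begin{cases}
\delta c_k-(1-\delta)c_{k+1}-\epsilon_k=-(\rho+\delta)c_k,&x\in S_k,\ k\le2n,\\
1/b-\kappa c_0\le-1/b,&x\in S_*\cup\{e_u,e_v\},\\
-1,&x=e_j.
\end{cases}
$$
For some $\gamma>0$, each of these bounds is strictly less than $-\rho|\varphi(x)|-\gamma$.

**Smoothing the partners.** Let $U$ be uniform on $[-1,1]^d$, and define
$$H_y(x,t)=\mathbb E\,\bar\varphi_y\big(\Lambda x+(1-\Lambda)(x'+tU)\big),\qquad x'\sim\nu_0.$$
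By Fatou's lemma, $H_y$ is upper semicontinuous in $(x,t)$. Let $A$ be a rare piece or a single basis vector. Then $A$ is compact, and $h$ and $\varphi$ are constant on it. The strict bound above therefore persists on a uniform neighborhood of $A\times\{0\}$.

Choose $t>0$ small enough for all these finitely many sets, and so that the cubes of half-width $t$ around the basis vectors miss each other and the rare pieces. Take these cubes as the common pieces, with the labels of their centers. Let $\nu$ be the law of $x'+tU$. Since $y\varphi\le\bar\varphi_y$, inequality (7) follows. ∎

## Appendix B: From Sign Reversal to Groups

Apply Lemma 5.2 with $\rho=1-\varepsilon/3$, and set
$$\xi=\frac{\sigma\gamma\varepsilon}{15\|\varphi\|_\infty}.$$
Inequality (7) implies $\gamma\le\|\varphi\|_\infty$, so $\xi<1$.

Let $S$ be the union of the rare pieces. Cut each rare piece by a half-open cubic grid, and call the parts of positive volume *cells*. Let $\Pi$ replace a function on each cell by its average there. These operators are contractions on $L^1(S)$ and converge strongly to the identity as the mesh tends to zero. The convergence is therefore uniform on compact sets.

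By continuity of translation in $L^1$ and dominated convergence over $\Lambda$, the map $x\mapsto K_\nu(x,\cdot)$ is continuous into $L^1$. Since $D$ is compact, we can fix a mesh with
$$\sup_{x\in D}\|K_\nu(x,\cdot)-\Pi K_\nu(x,\cdot)\|_{L^1(S)}\le\xi.$$

Each common cube is one uniformly distributed group. Each cell $C$ is one group with a density $P_C$ on $C$, specified in Appendix C. Let $P=(1-\xi)\nu+\xi P_{\rm rare}$, where $P_{\rm rare}$ is the equal mixture of the $P_C$. Since $\|P-\nu\|_1\le2\xi$, every probability measure $Q$ on $D$ satisfies
$$\|T_P(hQ)-\Pi T_\nu(hQ)\|_{L^1(S)}\le3\xi.\tag{8}$$

Below, $t_-=\max\{-t,0\}$.

**Lemma B.1.** *Let $Q$ be any probability measure on $D$, possibly atomic. For each cell $C$, let $\theta_C:\mathbb R^d\to[0,1]$ be Borel, vanish outside $C$, and have Lebesgue average $a_C\ge\varepsilon/3$ over $C$. Suppose that for every $C$,*
$$(1-\sigma)\int\theta_C\,dQ\le\sigma\rho\,a_CQ(C).\tag{9}$$
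*Then $\sum_C\big(\int\theta_Ch\,ds_Q\big)_->\xi$.*

*Proof.* Suppose the sum is at most $\xi$. Put $V_C=\int_Ch\,T_\nu(hQ)$ and
$$E_C=\Big(\int\theta_Ch\,ds_Q\Big)_-+\int_C|T_P(hQ)-\Pi T_\nu(hQ)|.$$
By (8), $\sum_CE_C\le4\xi$. Since $\int\theta_Ch\,\Pi T_\nu(hQ)=a_CV_C$, equations (3) and (9) give
$$\sigma a_C\big(\rho Q(C)+V_C\big)\ge-E_C.$$
Let $\varphi_C$ be the value of $\varphi$ on $C$. Multiplying by $|\varphi_C|/a_C$ and summing gives
$$\sigma\sum_C|\varphi_C|\big(\rho Q(C)+V_C\big)\ge-\frac{12\xi\|\varphi\|_\infty}{\varepsilon}=-\frac45\sigma\gamma.$$
However, $\sum_C|\varphi_C|V_C=\int hK_\nu\varphi\,dQ$ and $\sum_C|\varphi_C|Q(C)\le\int|\varphi|\,dQ$. By (7), the left side is at most $-\sigma\gamma$, a contradiction. ∎

## Appendix C: Proof of Theorem 5.1

The upper bounds follow from Propositions 4.2 and 4.3, and are trivial when $\sigma=1$. The matching lower bounds follow from (a) and (b) as $\varepsilon\to0$.

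Set $\Delta=\xi^2/2$. Suppose $f$ is a $\Delta$-minimizer and each $\theta_C$ is the indicator of a subset of $C\cap\{hf\ge0\}$. Where $hf\ge0$ and $hs_Q<0$, we have $fs_Q\le0$. Hence (4) gives
$$\sum_C\Big(\int\theta_Ch\,ds_Q\Big)_-\le\xi.\tag{10}$$

**Part (a).** Let $t=\rho\min\{1,r\}$. In each cell choose a subset $C'$ of relative volume $\varepsilon/3$, and put
$$P_C=t\,\mathrm{Unif}(C)+(1-t)\,\mathrm{Unif}(C').$$
Let $\theta_C$ be the indicator of $(C\setminus C')\cap\{hf\ge0\}$. With group weights, the restriction of $Q$ to $C$ is $Q(C)P_C$. Thus $\int\theta_C\,dQ=ta_CQ(C)$, and (9) holds because $(1-\sigma)t\le\sigma\rho$.

By (10) and Lemma B.1, some cell has $a_C<\varepsilon/3$. For that group,
$$P_C\{hf<0\}\ge t(1-2\varepsilon/3)\ge\min\{1,r\}-\varepsilon.$$

**Part (b).** Take $P_C=\mathrm{Unif}(C)$. We may assume $r\ge1$, since otherwise (b) and (c) are trivial. Condition (9) holds whenever
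$$a_C\ge1/r+\varepsilon/2,\tag{11}$$
because then $\rho a_C\ge(1-\varepsilon/3)(1+\varepsilon/2)/r\ge1/r$.

Suppose $P_C\{hf\ge0\}\ge1/r+\varepsilon$ for every cell. The indicators of $C\cap\{hf\ge0\}$ then satisfy both (10) and (11), contradicting Lemma B.1.

**Part (c).** Cells have null boundaries. Choose $L_0$ so that, in each cell, the points within distance $2/L_0$ of its complement have relative volume at most $\varepsilon/2$.

Fix any weights on the sample, and let $Q=w\hat P_N$. Let $\hat m_\pm$ be the measures in (2) for $\hat P_N$, and put $\hat s=\hat m_+-\hat m_-$. We keep $s_Q$ for the vote (3) with the population partner distribution $P$. Let $f$ be an empirical minimizer over $\mathcal F_{B,L}$, and suppose $P_C\{hf\ge0\}\ge1/r+\varepsilon$ for every cell.

Fix a cell $C$ with label $y$, and put $F=yf$. Define
$$\beta(x)=\max\{-B,\ B-L\operatorname{dist}(x,\mathbb R^d\setminus C)\},\qquad\Psi(z)=\min\{z,\max\{z-\xi,-\xi\}\},$$
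$$F'=\max\{\Psi(F),\min\{F,\beta\}\},\qquad\theta_C=(F-F')/\xi.$$
Then $F'\in\mathcal F_{B,L}$. The function $\theta_C$ takes values in $[0,1]$, is $(2L/\xi)$-Lipschitz, and vanishes outside $C$. It equals one wherever $F\ge0$ and the distance to the complement of $C$ is at least $2/L_0$. Hence (11) holds.

Where $\theta_C>0$, both $F$ and $F'$ are at least $-\xi$. For $z\ge-\xi$, the derivative of $\ell(z)$ is at least $-\frac12-\frac\xi4$, and the derivative of $\ell(-z)$ is at least $\frac12-\frac\xi4$. Since the competitor $yF'$ cannot have smaller loss than $f$, (2) gives
$$0\le\Big(\frac12+\frac\xi4\Big)\int\theta_C\,d\hat m_y-\Big(\frac12-\frac\xi4\Big)\int\theta_C\,d\hat m_{-y}.$$
Equivalently, $\int\theta_Ch\,d\hat s\ge-\frac\xi2\int\theta_C\,d(\hat m_++\hat m_-)$. The cells are disjoint, so
$$\sum_C\Big(\int\theta_Ch\,d\hat s\Big)_-\le\frac\xi2.$$

The measures $\hat s$ and $s_Q$ differ only in the partner distribution. Replacing $\hat s$ by $s_Q$ therefore changes each integral by at most $(2L/\xi)W_1(\hat P_N,P)$, where $W_1$ is the Wasserstein distance. This bound does not depend on the weights, and it tends to zero almost surely because $P$ has compact support. There are finitely many cells, so (10) holds for all large $N$. This contradicts Lemma B.1. ∎

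## Appendix D: Proof of Proposition 4.4

Translate so that $0$ is in the support of $P$, and let $\Omega$ lie in the ball of radius $R$. Fix $\epsilon>0$. Let $\nu$ be $P$ conditioned on $\{|x|\le\epsilon/2\}$, and put $U=\Omega\cap\{|x|>\epsilon\}$.

Let $M\mu$ be the law of $\lambda x+(1-\lambda)x'$ with $x\sim\mu$, $x'\sim\nu$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. Extend $M$ linearly and $T$ bilinearly. By the symmetry of $\lambda$,
$$T_\nu\mu+T_\mu\nu=2M\mu.$$

After $t\ge1$ steps of $M$, a point of $\Omega$ has norm at most $R\lambda_1\cdots\lambda_t+\epsilon/2$. By Markov's inequality, for every $j\ge1$,
$$\|(\mathbf 1_UM)^t(\mathbf 1_Up)\|_1\le(2R/\epsilon)^j\,(\mathbb E\lambda^j)^t.$$
Choose $j$ with $2r\,\mathbb E\lambda^j<1$. Then $\mu=\sum_{t\ge0}(2r\mathbf 1_UM)^t(\mathbf 1_Up)$ converges in $L^1$, and $\mu=p+2rM\mu$ on $U$.

Take $q=(\nu+\eta\mu)/Z$ with $Z=1+\eta\|\mu\|_1\ge1$. Both $\nu$ and $T_\nu\nu$ vanish on $U$, so on $U$,
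$$hs_q^{\rm res}\ge\frac{(1-\sigma)\eta\mu}{Z}-\frac{\sigma(2\eta M\mu+\eta^2T_\mu\mu)}{Z^2}\ge\frac\eta Z\big[(1-\sigma)p-\sigma\eta T_\mu\mu\big].$$
As $\eta\to0$, the last bracket is eventually positive at almost every point of $U$. The limit superior of the error is therefore at most $\max_gP_g\{|x|\le\epsilon\}$, which tends to zero with $\epsilon$. ∎

## Appendix E: Proof of Theorem 6.1

**Part (a).** Let the groups be uniform on $I_c=[c-\epsilon,c+\epsilon]$ for $c=-3,-1,1,3$, with labels $+,-,+,-$. Give each inner group the proportion $\epsilon^2/2$, and split the rest equally between the outer groups.

Let $\psi$ be the density of $\Lambda$, extended by zero. Since $\alpha>1$, it is continuous on $\mathbb R$, and $\mathbb E(1-\Lambda)^{-1}<\infty$. Also $\psi(2/3)=2\psi(1/3)$. We have
$$K_p(x,z)=\int\psi\Big(\frac{z-x'}{x-x'}\Big)\frac{p(x')}{|x-x'|}\,dx'.$$
Let $z$ lie in an inner interval. Inner partners have density $\epsilon/4$, so they contribute at most $\frac\epsilon4\mathbb E(1-\Lambda)^{-1}$. An outer partner in the same interval as $x$ contributes nothing. By continuity of $\psi$, the remaining terms converge uniformly as $\epsilon\to0$. With $A=\psi(1/3)/12$ and $A'=\psi(1/2)/8$, the limits of $K_p(x,z)$ are as follows.

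| Anchor interval | $I_{-3}$ | $I_{-1}$ | $I_1$ | $I_3$ |
|---|---|---|---|---|
| Label | $+$ | $-$ | $+$ | $-$ |
| $z\in I_1$ | $A$ | $A'$ | $0$ | $2A$ |
| $z\in I_{-1}$ | $2A$ | $0$ | $A'$ | $A$ |

Let $c=\min\{A,A'\}/4$. Fix $\epsilon$ so small that $h(x)[K_p(x,z)-K_p(x,z')]\le-2c$ for all $x\in\Omega$, $z\in I_1$ and $z'\in I_{-1}$. Integrating against any $q$ gives
$$\sup_{I_1}hT_p(hq)+\sup_{I_{-1}}hT_p(hq)\le-2c.$$
Thus $hT_p(hq)\le-c$ throughout one inner interval. If $\sigma=1$, that whole interval is misclassified. Otherwise, $hs_q\ge0$ at a point of it requires $q\ge rc$ there. Such points have length at most $1/(rc)$, so the accuracy on this group is at most $1/(2\epsilon cr)$.

**Part (b).** We first show that $K_p$ is bounded on $L^2(\mathbb R^d)$ and that
$$\langle\phi,K_p\phi\rangle>0\quad\text{for every real }\phi\ne0.\tag{12}$$
For a fixed partner $x'$, the dilations
$$U_t^{x'}\phi(x)=e^{-dt/2}\phi\big(x'+e^{-t}(x-x')\big)$$
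form a strongly continuous unitary group. Put $\beta=\alpha+1-d/2>0$. Substituting $\Lambda=e^{-t}$ gives, for a constant $C>0$,
$$K_p=C\,\mathbb E_{x'}\int_0^\infty e^{-\beta t}(1-e^{-t})^{\alpha-1}U_t^{x'}\,dt.$$
The scalar factor is integrable, so $K_p$ is bounded.

Since $\alpha\le1$, we can write $(1-e^{-t})^{\alpha-1}=\sum_{j\ge0}b_je^{-jt}$ with $b_j\ge0$ and $b_0=1$. By Bochner's theorem, $\langle\phi,U_t^{x'}\phi\rangle=\int\cos(\omega t)\,\mu_{x'}(d\omega)$ for a positive measure of mass $\|\phi\|_2^2$. Hence, for each $x'$, the integral over $t$ contributes
$$\sum_{j\ge0}b_j\int\frac{\beta+j}{(\beta+j)^2+\omega^2}\,\mu_{x'}(d\omega)>0.$$
This proves (12).

Now consider the convex cone
$$\mathcal C=\{hs_q|_\Omega-v:\ q,v\in L^2(\Omega),\ q,v\ge0\}.$$
Suppose the constant function $1$ is not in its closure in $L^2(\Omega)$. By separation, some nonzero $\phi\in L^2(\Omega)$ has nonpositive inner product with every element of $\mathcal C$. Varying $v$ shows that $\phi\ge0$. Taking $q=\phi$ and $v=0$, and using $T_p=K_p^*$, gives
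$$(1-\sigma)\|\phi\|_2^2+\sigma\langle h\phi,K_p(h\phi)\rangle\le0,$$
which contradicts (12).

There are therefore $q_n\ge0$ in $L^2(\Omega)$ with $\|(hs_{q_n}-1)_-\|_{L^2(\Omega)}\to0$. The volume of $\Omega\cap\{hs_{q_n}\le0\}$ tends to zero, and so does every group error. Since $\Omega$ is bounded, the $q_n$ are integrable. They are nonzero for large $n$, and normalizing them gives the required weights. ∎
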